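# A Direct Proof of the Generalized Natural Actor-Critic Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Natural Actor-Critic (gNAC) algorithm of Morimura, Uchibe, Yoshimoto and Doya rests on one theorem: its estimating equation yields the generalized Natural Gradient (gNG) and the near optimal auxiliary function, even when the derivative of the log stationary distribution is observed with zero-mean noise. The original argument constructs an exact decomposition of the reward, identifies its coefficient, and then shows that it solves the equation. We give a self-contained proof that does without this construction. The score of the stationary state-action distribution is a linear combination of the instruments, and taking that combination of the estimating equations gives the equation that defines the gNG. Near optimality, existence and uniqueness then take a few lines. The proof also shows that the gNG is recovered without the requirement that the policy be fully parameterized.

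## 1 Introduction

Natural gradient methods [1] for Reinforcement Learning (RL) precondition the policy gradient by a Fisher Information Matrix (FIM). Kakade [2] used the FIM of the action distribution, which underlies the Natural Actor-Critic algorithm [3]. Morimura et al. [4] used the FIM of the state-action distribution, whose geometry and convergence properties were later analyzed in [5, 6]. The gNAC algorithm [7] interpolates between the two. Its justification is Theorem 1 of [7], which is established there by a proposition, two lemmas and a concluding proof sketch. We know of no later proof of that theorem.

In this paper, we prove the theorem from one observation. The gNAC instrument omits the score of the state distribution, because only a noisy estimate of it is available. However, that score is a function of the state, and the instrument spans all functions of the state. The residual is therefore orthogonal to the exact score anyway.

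The surrounding ideas are known. Obtaining a gradient from the orthogonality of a residual is the method of compatible function approximation [8, 9, 2], and its state-action version regresses the reward on the joint score [4, 6]. The closest relative of our observation is due to Wen et al. [10]. In the discounted setting, they express the bias of an actor-critic gradient as the critic's residual paired with the derivative of the stationary distribution. The invariance of the gradient under auxiliary functions is Lemma 1 of [7], and is an average-reward form of potential-based shaping [11]. We use none of these results without proof.

Sections 2 and 3 contain the definitions. Section 4 proves the theorem, examines its hypotheses, and compares the proof with the original one.

## 2 Background of the Generalized Natural Gradient

We recall the setting of [7] and two elementary properties of scores.

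### 2.1 Markov Decision Process and Scores

Let $\mathcal S$ be a finite set of states and $\mathcal A_s$ the finite set of actions available at $s$. An action is drawn from a policy $\pi(a|s;\theta)>0$ with $\theta\in\mathbb R^d$.¹ The next state is drawn from $p(s_{+1}|s,a)$, and the reward is $r=R(s,a,s_{+1})$.

**Assumption 1** *The policy is differentiable in $\theta$, and the matrix $\overline F_a$ of Section 2.2 is non-singular.*

**Assumption 2** *For every $\theta$, the chain of states is irreducible and aperiodic.*

The chain thus converges from every state to a stationary distribution $d_\theta>0$, which is differentiable in $\theta$ by Cramer's rule. We write $\mathbb E_\theta$ for the expectation under $d_\theta(s)\pi(a|s;\theta)p(s_{+1}|s,a)$, and $\eta(\theta)\triangleq\mathbb E_\theta[r]$ for the average reward. The two scores are

$$u(s)\triangleq\nabla_\theta\ln d_\theta(s),\qquad \psi(s,a)\triangleq\nabla_\theta\ln\pi(a|s;\theta).$$

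Differentiating $\sum_a\pi(a|s;\theta)=1$ gives

$$\mathbb E_\theta[\psi\,|\,s]=0,\qquad\text{and hence}\qquad \mathbb E_\theta[\psi u^\top]=0. \tag{1}$$

For any fixed function $f(s,a,s_{+1})$, the product rule gives

$$\nabla_\theta\,\mathbb E_\theta[f]=\mathbb E_\theta[(u+\psi)f]. \tag{2}$$

### 2.2 Definition of gNG

The FIMs of the states and of the actions are $F_s\triangleq\mathbb E_\theta[uu^\top]$ and $\overline F_a\triangleq\mathbb E_\theta[\psi\psi^\top]$. For $\iota\in[0,1]$, the matrix $\tilde F\triangleq\iota F_s+\overline F_a$ is positive definite by Assumption 1, and gNG($\iota$) is

$$\omega^*\triangleq\tilde F^{-1}\nabla_\theta\eta(\theta). \tag{3}$$

## 3 Estimating Function of gNAC

The critic regresses the reward on $\iota u+\psi$ and an auxiliary function, using an instrumental variable.

### 3.1 Auxiliary Function

As in [7], the feature vectors $\phi(s)\in\mathbb R^{|\mathcal S|}$ are linearly independent, so the components of $\phi$ span all functions of the state. The auxiliary function with parameter $\nu=(w,c)\in\mathbb R^{|\mathcal S|}\times\mathbb R$ is

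$$\rho(s,s_{+1};\nu)\triangleq c+b(s)-b(s_{+1}),\qquad b(s)\triangleq w^\top\phi(s). \tag{4}$$

An auxiliary function $\rho^*$ is *near optimal* if it satisfies Eq. (14) of [7], namely

$$\mathbb E_\theta\big[r-(\iota u+\psi)^\top\omega^*-\rho^*\,\big|\,s,a\big]=0\qquad\text{for all }s,a. \tag{5}$$

Such a function minimizes the approximate variance criterion of [7].² It is provided there when the policy is *non-degenerate*, meaning that $d=\sum_s(|\mathcal A_s|-1)$. We do not assume that it exists.

### 3.2 Instrumental Variable and Noise

The critic observes $\hat u=u+\epsilon$ in place of $u$.

**Assumption 3** *The noise is integrable, with $\mathbb E_\theta[\epsilon\,|\,s]=0$ and $\mathbb E_\theta[\psi\epsilon^\top]=0$.*

These are the conditions of [7]: the first is stated in its Section 4.1, and the second is used in step (ii) of its proof. Both hold if $\mathbb E_\theta[\epsilon\,|\,s,a]=0$.

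With the instrument $I^\star\triangleq[\psi^\top,\phi(s)^\top,1]^\top$, the estimating equation for $(\omega,\nu)$ is

$$\mathbb E_\theta\Big[I^\star\big\{r-(\iota\hat u+\psi)^\top\omega-\rho(s,s_{+1};\nu)\big\}\Big]=0. \tag{6}$$

## 4 The gNAC Theorem

We now prove Theorem 1 of [7], including the existence and uniqueness implicit in its statement.

### 4.1 Solutions of the Estimating Equation

**Theorem 1** *Under Assumptions 1–3, the following hold for every $\iota\in[0,1]$.*

*(a) Every solution of (6) has $\omega=\omega^*$.*

*(b) If the policy is non-degenerate, the auxiliary function of every solution is near optimal.*

*(c) A solution exists, and its auxiliary function is unique. Any near optimal auxiliary function coincides with it.*

**Proof:** Let $\delta\triangleq r-(\iota u+\psi)^\top\omega-\rho$. Assumption 3 gives $\mathbb E_\theta[I^\star\epsilon^\top]=0$, so (6) reads $\mathbb E_\theta[I^\star\delta]=0$. Since the features span all functions of the state, this is equivalent to

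$$\mathbb E_\theta[\psi\delta]=0,\qquad \mathbb E_\theta[\delta\,|\,s]=0\quad\text{for all }s. \tag{7}$$

(a) The states $s$ and $s_{+1}$ have the same distribution, so a fixed $\rho$ has $\mathbb E_\theta[\rho]=c$ for every $\theta$. By (2) and then (1), every $\omega$ and $\rho$ satisfy

$$\mathbb E_\theta[(u+\psi)\delta]
=\nabla_\theta\mathbb E_\theta[r-\rho]-\mathbb E_\theta\big[(u+\psi)(\iota u+\psi)^\top\big]\omega
=\nabla_\theta\eta-\tilde F\omega. \tag{8}$$

Under (7) the left side vanishes, because $u$ is a function of $s$. Hence $\omega=\omega^*$.

(b) The functions $f(s,a)$ with $\mathbb E_\theta[f\,|\,s]=0$ form a space of dimension $\sum_s(|\mathcal A_s|-1)=d$, with inner product $\mathbb E_\theta[fg]$. The $d$ components of $\psi$ lie in this space by (1). They are a basis, since their Gram matrix $\overline F_a$ is non-singular. By (7), the function $\mathbb E_\theta[\delta\,|\,s,a]$ lies in the space and is orthogonal to this basis, so it is zero. As $\omega=\omega^*$, this is (5).

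(c) Adding a constant to $b$ does not change $\rho$, so we fix $b(s_0)=0$ at some state $s_0$. Then (7) is a system of $d+|\mathcal S|$ linear equations in $d+|\mathcal S|$ unknowns $(\omega,c,b)$. It suffices to show that the homogeneous system, which is the case $R=0$, has only the zero solution.

In that case (a) gives $\omega=0$, and $\mathbb E_\theta[\delta]=0$ gives $c=0$. The second part of (7) becomes $b(s)=\mathbb E_\theta[b(s_{+1})\,|\,s]$. Iterating, $b(s)=\mathbb E_\theta[b(s_{+t})\,|\,s]\to\mathbb E_\theta[b]$ as $t\to\infty$. Thus $b$ is constant, and so $b=0$.

Finally, if $\rho^*$ satisfies (5), then $(\omega^*,\rho^*)$ satisfies (7), so it is the unique solution. $\square$

### 4.2 Role of the Hypotheses

Non-degeneracy is used only in (b), where it cannot be dropped. The functions $\mathbb E_\theta[(\iota u+\psi)^\top\omega+\rho\,|\,s,a]$ form a space of dimension at most $d+|\mathcal S|$. If $d<\sum_s(|\mathcal A_s|-1)$, this is less than the number of state-action pairs, so (5) has no solution for some rewards.

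The argument for (a) also applies to smaller feature sets and arbitrary errors.

**Corollary 1** *Let Assumptions 1 and 2 hold. Let $\phi$ be any feature vector whose components, together with the constant $1$, span the components of $u$, and let $\epsilon$ be any integrable error. Then every solution of (6) satisfies*

$$\big(\tilde F+\iota\,\mathbb E_\theta[(u+\psi)\epsilon^\top]\big)\,\omega=\nabla_\theta\eta. \tag{9}$$

**Proof:** There is a constant matrix $M$ with $MI^\star=u+\psi$. Multiplying (6) by $M$ gives $\mathbb E_\theta[(u+\psi)(\delta-\iota\epsilon^\top\omega)]=0$, which is (9) by (8). $\square$

An error in $\hat u$ therefore changes the preconditioning matrix but leaves the policy gradient intact. The corollary also shows why Assumption 3 has a second condition. The error $\epsilon=\psi$ has zero mean given $s$, but it replaces $\tilde F$ by $\tilde F+\iota\overline F_a$. In that case $\omega\neq\omega^*$ whenever $\iota>0$ and $\nabla_\theta\eta\neq0$.

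### 4.3 Comparison with the Original Proof

The two proofs share the identity (8), which carries the content of Proposition 1 and Lemma 1 of [7]. We claim no novelty for that calculation. The difference is that we apply it directly to a solution of (6), which makes two parts of the original argument unnecessary.

(I) Lemma 2 of [7] decomposes the expected reward by adding the degrees of freedom of the regressors to those of the auxiliary functions, and then matches the resulting coefficient with the gNG. A complete version must also show that these two spaces meet only in zero. The identification of $\omega$ in [7] passes through this decomposition and so inherits the non-degeneracy requirement. Here $\omega$ is identified first, without that requirement, and the decomposition follows from it.

(II) Step (ii) of the proof in [7] obtains uniqueness from a separate assertion that the Jacobian of (6) is non-singular. As stated, the assertion fails: adding a constant to $b$ changes $\nu$ without changing (6). The conclusion of the theorem is unaffected, since it concerns only $\omega$ and $\rho$. Here the correct uniqueness statement comes from (a) with zero reward and the standard fact that harmonic functions of an ergodic chain are constant. The same step gives existence.

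## 5 Summary

We proved the gNAC theorem by observing that the instrument already spans the exact state-action score. One linear combination of the estimating equations then gives the gNG, and near optimality holds because a vector orthogonal to a basis is zero. Recovering the gNG needs no full parameterization of the policy, and the features need only span the score of the state distribution. Like the original theorem, these results concern the expected estimating equation. Finite-sample behavior requires a separate analysis.

## Footnotes

¹ Positivity is implicit in the use of $\ln\pi$ and loses no generality. If $\pi(a|s;\theta)=0$, then $\theta$ minimizes this probability, its gradient vanishes, and the pair can be omitted from all sums. A non-degenerate policy has no such pair, since otherwise the $d$ independent components of $\psi$ would lie in a space of dimension less than $d$.

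² The criterion is the determinant of the matrix in Eq. (15) of [7], which is $\mathbb E_\theta[(u+\psi)(u+\psi)^\top e^2]$, where $e(s,a)$ is the left side of (5) for the auxiliary function being considered. This matrix is always positive semidefinite, and (5) makes it zero.
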